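# An Efficient Implementation of Sigmoidal Neural Nets by Noisy Spiking Neurons without Linear Postsynaptic Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass proved that noisy spiking neurons can simulate every feedforward net of linear saturated gates in temporal coding, provided that each postsynaptic potential (PSP) begins with an exactly linear segment. We remove this hypothesis. Our neurons fire at most once and have freely adjustable weights, thresholds and delays. Their PSPs must keep their sign for more than twice the length $\gamma$ of the coding window.

Suppose that the PSPs are absolutely continuous, with a possibly different shape at every synapse. Then precision $\varepsilon$ is reached with two neurons per gate, one synapse per edge, five further synapses per gate, and $O(\log(\Lambda\gamma/\varepsilon))$ neurons and synapses per input and output. Here $\Lambda\ge1$ is a Lipschitz constant of the net. If arbitrarily short delays are allowed, the computation time can be brought arbitrarily close to $\gamma$, whatever the number of layers. This is optimal in the worst case.

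With more auxiliary neurons and synapses, the simulation extends to all Lipschitz sigmoids and to merely continuous PSPs whose shape is determined by the presynaptic neuron and the sign. Finally, for feedforward networks the logarithmic term is necessary for some shapes. Among shapes that are analytic from their onset, it is necessary exactly for $A(1-e^{-ct})$.

## 1 Introduction

A spiking neuron can represent a number by the time at which it fires. The theorem of (Maass, 1997) shows that this code supports analog computation in the presence of noise. For all $\varepsilon,\delta>0$, a feedforward net of linear saturated gates can be simulated within $\varepsilon$, with probability at least $1-\delta$, in a time that depends only on its number of layers. The proof requires every PSP to be exactly linear on an initial segment that is longer than the coding window. Common PSPs, such as the $\alpha$-function $te^{-t}$, differences of exponentials and $1-e^{-t}$, have no such segment. Maass notes that this case is harder to analyze and leaves it aside.

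Later simulation results have kept the linearity hypothesis. For noise-free neurons with linear PSPs, ReLU nets can be emulated exactly (Singh et al., 2023), even with one neuron per gate (Stanojevic et al., 2023). Approximation rates for positive weights are given in (Neuman et al., 2024). For the $\alpha$-function, universal approximation is known (Comsa et al., 2020), and the survey (Fono et al., 2025) describes a finer analysis as challenging. The shape does matter, since piecewise constant PSPs are weaker than piecewise linear ones (Maass and Ruf, 1996). Boolean circuits can be simulated under weak assumptions on the shape (Maass, 1996), but digitizing every gate multiplies the size of a net by a factor that grows with the precision.

A smooth PSP looks linear on a short time scale. This is used in (Dold et al., 2026, Appendix A.1) to transfer constructions from linear to exponential PSPs. It does not yield Maass's theorem, in which inputs and outputs fill a window whose length $\gamma$ is fixed before $\varepsilon$. Indeed, the bounds of (Dold and Petersen, 2025) and (Dold et al., 2026) imply that for the PSP $1-e^{-t}$ no network of fixed size computes even $x\mapsto x/2$ to arbitrary precision.

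We show that this obstruction has to be paid for only at the inputs and outputs of a net. Section 2 gives a simulation for arbitrary absolutely continuous PSPs, with constant cost per gate and edge and logarithmic cost per input and output (Theorem 1). Its wiring does not depend on the shapes. Section 3 treats merely continuous PSPs and general sigmoids (Theorem 2). Section 4 shows that the logarithmic cost can be necessary for all inputs at once (Theorem 3), and determines the analytic shapes for which it is necessary (Theorem 4). Like Maass, we overcome noise by large weights. Unlike him, we also tune the delays on signal paths. These are statements about a mathematical model, and no biological claim is intended.

**Sigmoidal nets.** A $\sigma$-gate computes $\sigma(r_0+\sum_i r_iy_i)$. The linear saturated activation function is $\pi_\gamma(s)=\min(\gamma,\max(0,s))$. Throughout, $N$ is a feedforward net with $m$ inputs, $G$ gates, $W$ edges, $L$ layers and $k$ output gates. It computes a function $F:[0,\gamma]^m\to[0,\gamma]^k$, and $\Lambda\ge1$ is a Lipschitz constant of $F$ for the maximum norm.

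**Spiking neurons.** Fix $\Delta>0$. A *shape* is a continuous function $f:\mathbf R\to\mathbf R$ with

$$f(t)=0\ \text{ for } t\le0,\qquad f(t)>0\ \text{ for } 0<t\le\Delta .$$

Maass assumes $f(t)=t$ on $[0,\Delta]$. A network is a finite acyclic graph, and its *depth* is the length of a longest path. Each synapse $e=\langle u,v\rangle$ has a shape $f_e$, a delay $d_e\ge0$ and a weight $w_e$. The weight is positive for an excitatory PSP (EPSP) and negative for an inhibitory PSP (IPSP). The potential of $v$ minus its threshold is the *drive*

$$U_v(t)=-\theta_v+\sum_{e=\langle u,v\rangle}w_e\,f_e(t-t_u-d_e). \tag{1}$$

Here $t_u$ is the firing time of $u$, with $t_u=\infty$ if $u$ is silent. The threshold $\theta_v>0$ includes the adjustable background inhibition of Maass's model. Every neuron fires at most once. Our constructions take place in $[0,\Delta]$, so a refractory period of length $\Delta$ ensures this, and in them "silent" means silent during $[0,\Delta]$.

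A noise-free neuron fires when its drive first reaches $0$. For noisy neurons we use Maass's assumption in the following form.

**(N)** For all $\ell,\delta>0$ there is an $M$, independent of the network parameters, such that the following holds for every non-input neuron $v$ and every closed interval $I$ of length $\ell$, conditionally on the firing times of the predecessors of $v$. If $U_v\le-M$ on $I$, then $v$ fires in $I$ with probability at most $\delta$. If $U_v\ge M$ on $I$, then $v$ has fired by the end of $I$ with probability at least $1-\delta$.

This covers stochastic firing as well as bounded, even adversarial, additive noise on potentials and thresholds.

**Temporal coding.** Put $T_{in}=\gamma$. Input neuron $i$ fires at time $T_{in}-x_i$. One further input neuron, the *clock*, fires at time $0$. An output spike at time $T_{out}-y$ represents $y$. The network *simulates $N$ within $(\varepsilon,\delta)$* if, for every $x\in[0,\gamma]^m$, its output is within $\varepsilon$ of $F(x)$ with probability at least $1-\delta$. Its *computation time* is $T_{out}-T_{in}$. We assume $\varepsilon\le\gamma/2$ and fix a number $\tau>0$ with

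$$2\gamma+\tau<\Delta . \tag{2}$$

**The key mechanism.** Inside the network, each neuron $u$ has its own time scale $\eta_u$ and represents $y_u$ by a spike at time $T_u-\eta_uy_u$. Its successor $v$ samples the resulting PSP at a point where the shape has positive derivative. A steep EPSP from the clock then sweeps the drive of $v$ through zero, so that

$$U_v(T_v-\eta_vy)\approx r_0+\sum_u r_uy_u-y . \tag{3}$$

It remains to pass between these short scales and the scale $\gamma$. For this we use only races between spikes and fixed delays, whose effect does not depend on the shapes.

## 2 The Main Construction

We first dispose of the noise. A *run* is an assignment of firing times to the neurons. It is *$\mu$-regular* if, for every non-input neuron $v$ and every $t\in[0,\Delta]$,

- $U_v(t)\le-\mu$ implies $t_v\ne t$, and
- $U_v(t)\ge\mu$ implies $t_v\le t$.

**Lemma 1.** *Let a network and $\mu,\delta>0$ be given. Multiply all weights and thresholds by a sufficiently large $\lambda$. Then for every input, with probability at least $1-\delta$, the run is $\mu$-regular with respect to the original drives.*

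*Proof.* By (1), the drives have a common modulus of continuity on $[0,\Delta]$ that does not depend on the firing times. Divide $[0,\Delta]$ into $n$ closed cells of equal length, on each of which every drive varies by at most $\mu/4$. If $U_v(t)\le-\mu$, then $U_v\le-\mu/2$ on a cell containing $t$. If $U_v(t)\ge\mu$, then $t$ is not in the first cell, because $U_v(0)<0$, and $U_v\ge\mu/2$ on the preceding cell. Apply (N) with $\ell=\Delta/n$ and failure probability $\delta/(n|V|)$, where $V$ is the set of neurons. Take $\lambda\ge2M/\mu$ and use the union bound. ∎

We say that a property holds *in regular runs* if it holds in all $\mu$-regular runs for some $\mu>0$. Finitely many such properties can be combined by taking the smallest $\mu$. Hence it suffices to build a network that is correct in regular runs. All tolerances below are at most $1$.

Our first component realizes the "first arrival" and "inhibit" operations of race logic (Madhavan et al., 2014; Tzimpragos et al., 2019). We call it a *race neuron*.

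**Lemma 2.** *Let $\xi>0$, and let $v$ have some excitatory synapses and at most one inhibitory synapse. Denote by $a\le\infty$ the onset of its earliest EPSP and by $b\le\infty$ the onset of its IPSP. The weights and threshold can be chosen, independently of $a$ and $b$, so that in regular runs:*

- *$v$ does not fire outside $[a,a+\xi]$;*
- *$v$ fires if $a+\xi\le\min(b,\Delta)$;*
- *$v$ is silent if $b\le a-\xi$.*

*Proof.* We may assume $\xi<\Delta$. Take $\theta_v=\mu=1$. Let each EPSP have the value $2$ at time $\xi/2$ after its onset. The total excitation on $[0,\Delta]$ is then bounded by a constant. The inhibitory shape has a positive minimum on $[\xi/2,\Delta]$, so we can make the IPSP outweigh this constant from time $b+\xi/2$ on.

Now $U_v\le-1$ both for $t\le a$ and for $t\ge b+\xi/2$, which gives the third claim. If $a+\xi/2\le\min(b,\Delta)$, then $U_v(a+\xi/2)\ge1$, so $v$ fires in $[a,a+\xi/2]$. Otherwise $v$ can fire only between $a$ and $\min(b+\xi/2,\Delta)<a+\xi$. ∎

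It is convenient to allow several synapses between the same two neurons. They can be removed at the end, as follows. Suppose that the network is correct in all $2\mu$-regular runs. Route each extra synapse through a *relay*, that is, a race neuron with one excitatory input of delay $0$. If the tolerance of the relays is small enough, no drive changes by more than $\mu$. The new network is therefore correct in regular runs. Relays can be shared: if every neuron has at most $K$ synapses from the clock, then $K$ relays serve the whole network.

We next describe two ways of reading out a potential. Write $U_v=S+R$, where $R$ consists of a constant and the PSPs from the clock, and $S$ consists of a constant and the other PSPs. Suppose that the parameters of $S$ are fixed. Then $S$ has a bound $|S|\le B$ and a modulus of continuity on $[0,\Delta]$, both independent of the firing times. We fix $T\in(0,\Delta)$ and design $R$. In both constructions $U_v(0)\le-1$, so the resulting threshold is positive.

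Call $p\in(0,\Delta)$ a *rising point* of a shape $f$ if $f'(p)$ exists, $f'(p)>0$, and $f(t)<f(p)$ for all $t<p$. If $f$ is absolutely continuous on $[0,\Delta]$, it has rising points in every interval $(0,\kappa)$ with $\kappa\le\Delta$. To see this, recall that such an $f$ maps null sets to null sets, and maps $\{f'=0\}$ to a null set. Hence for almost every level in $(0,f(\kappa))$, the derivative exists and is nonzero at the first time this level is reached. That time is a rising point.

**Lemma 3.** *Let the shapes be absolutely continuous and let $\zeta>0$. For every sufficiently small $\eta>0$ there is an $R$ with two excitatory clock synapses such that, in regular runs, $v$ fires at a time $T-\eta y$ with*

$$|y-\max(0,S(T))|\le\zeta .$$

*Proof.* Let $p<T$ be a rising point of the shape $f$ of the first synapse. This synapse and the constant contribute

$$R_1(t)=\frac{f(p+t-T)-f(p)}{\eta f'(p)} .$$

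By differentiability at $p$ and equicontinuity of $S$, for small $\eta$ we have

$$|(S+R_1)(T-\eta y)-(S(T)-y)|\le\zeta/2\qquad\text{for }|y|\le B+2. \tag{4}$$

There is a $\kappa>0$ such that $f(p-s)-f(p)\le-\frac{B+1}{B+2}f'(p)\,s$ for $0\le s\le\kappa$. For $s\ge\kappa$ the same difference is bounded above by a negative constant, since $p$ is a rising point. Hence for small $\eta$

$$(S+R_1)(T-\eta y)\le-1\qquad\text{for }y\ge B+2. \tag{5}$$

The second EPSP starts at time $T$ and has the value $B+1$ at time $T+\eta\zeta$. It enforces a latest firing time, like the auxiliary EPSPs of (Maass, 1997).

Take $\mu=\zeta/2$. By (4) and (5), $v$ does not fire at any $y\ge\max(0,S(T))+\zeta$. If $S(T)\ge0$, the drive is at least $\zeta/2$ at $y=S(T)-\zeta$. If $S(T)<0$, it is at least $1$ at $y=-\zeta$. ∎

**Lemma 4.** *Let the shapes be arbitrary and let $\zeta>0$. There is an $\eta>0$ with the following property. For any disjoint nondegenerate closed intervals $I_1,\dots,I_K\subset(T-\eta,T+\eta)$ and any reals $s_1,\dots,s_K$, there is an $R$ with $K$ excitatory and $K$ inhibitory clock synapses such that in regular runs:*

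- *$v$ can fire only in an interval $I_j$ with $S(T)\ge s_j-\zeta$;*
- *$v$ has fired by the end of every interval $I_j$ with $S(T)\ge s_j+\zeta$.*

*Proof.* Choose $\eta$ so that $(T-\eta,T+\eta)\subset(0,\Delta)$ and $|S(t)-S(T)|\le\zeta/3$ on this interval. Put $C=B+1+\max_j|s_j|$. We construct $R$ so that

$$R\le-C\ \text{ outside }\bigcup_jI_j,\qquad -s_j\le\max_{I_j}R\le-s_j+\zeta/3 .$$

Both claims then follow with $\mu=\zeta/3$.

Start with $R=-C$ and treat the intervals from left to right. Let $I_j=[a,b]$ be the next one, with midpoint $c$. So far $R\le-C$ on $[a,\Delta]$. Add an EPSP with onset $a$. By the intermediate value theorem, its weight can be chosen so that $\max_{[a,c]}R=-s_j$. Choose $c'\in(c,b)$ such that $R\le-s_j+\zeta/3$ on $[c,c']$. Then add an IPSP with onset $c$, with a weight so large that $R\le-C$ on $[c',\Delta]$. This is possible because its shape has a positive minimum on $[c'-c,\Delta]$. Neither PSP changes $R$ before time $a$. ∎

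We now combine these neurons. A *circuit* has sources with values in $\{0,1\}$ and two kinds of gates. Both kinds form a weighted sum $s=r_0+\sum_{e=\langle u,v\rangle}r_ey_u$. A *rectifier* outputs $\max(0,s)$, and a *test* outputs $1$ if $s>0$ and $0$ otherwise. In a *$\zeta$-evaluation*, each rectifier may add an error of at most $\zeta$, and each test may give either answer when $|s|<\zeta$. The sums are formed from the actual values of the predecessors.

Let $J=[\gamma+\tau/2,\gamma+3\tau/4]$. Give each source and gate $u$ a time $T_u$ in the interior of $J$, so that these times increase strictly along edges.

**Lemma 5.** *Let the shapes be absolutely continuous and let $\zeta>0$. For every circuit there are a $\xi_0>0$ and a network with one neuron per gate, one synapse per edge and two clock synapses per gate, with the following property. Suppose that each source $u$ fires within $\xi_0$ of $T_u$ if its value is $1$, and is silent otherwise. Then regular runs yield $\zeta$-evaluations: a rectifier $v$ fires at time $T_v-\eta_vy_v$, and a test $v$ fires in $J$ if $y_v=1$ and is silent otherwise.*

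*Proof.* All values in $\zeta$-evaluations are bounded by a constant $Y$. Let $A=1+\max_v\sum_e|r_e|$. For each edge $e=\langle u,v\rangle$ choose a rising point $p_e<T_v-T_u$ of $f_e$, and put $d_e=T_v-T_u-p_e$. Define

$$g_e(s)=\frac{f_e(s)-f_e(p_e)}{\eta_uf_e'(p_e)}\ \text{ if $u$ is a rectifier},\qquad g_e(s)=\frac{f_e(s)}{f_e(p_e)}\ \text{ otherwise}.$$

For the neuron $v$ we take $S(t)=r_0+\sum_er_e\,g_e(t-t_u-d_e)$. We want every edge to satisfy

$$|g_e(p_e+T_u-t_u)-y_u|\le\zeta/(2A). \tag{6}$$

If $u$ is a rectifier, then $T_u-t_u=\eta_uy_u$, and (6) holds for all $|y_u|\le Y$ once $\eta_u$ is small. If $u$ is a source or a test, (6) holds when $u$ is silent, and also when $u$ fires close enough to $T_u$. These requirements involve no time scale of a later neuron. For the sources they determine $\xi_0$.

Treat the gates in topological order. When $v$ is reached, its function $S$ is fixed, and by (6) $S(T_v)$ is within $\zeta/2$ of the weighted sum. For a rectifier, apply Lemma 3 with tolerance $\zeta/2$. For a test, apply Lemma 4 with tolerance $\zeta/3$, $K=1$, $s_1=0$ and an interval $I_1\subset J$ around $T_v$. In either case choose $\eta_v$ or $I_1$ so small that (6) holds for the edges leaving $v$. ∎

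For the change of scale we use successive approximation, the classical method of analog-to-digital conversion. Fix integers $q\ge2$ and $n\ge1$, and put $h_j=\gamma q^{-j}$.

**Lemma 6.** *Let $0<9n\beta\le h_n$ and $-\beta\le z_0\le\gamma+\beta$. At each stage $j=1,\dots,n$ let $q-1$ comparisons be made. The $i$-th succeeds if $z_{j-1}\ge ih_j+\beta$, fails if $z_{j-1}\le ih_j-\beta$, and is arbitrary otherwise. Let $D_j$ be the number of successes. Then the successful comparisons are those with $i\le D_j$. If moreover $|z_j-(z_{j-1}-D_jh_j)|\le4\beta$ at each stage, then*

$$-(4j+1)\beta\le z_j\le h_j+(4j+1)\beta,\qquad\Big|z_0-\sum_{j=1}^nD_jh_j\Big|\le2h_n .$$

*Proof.* The first claim follows from $2\beta<h_j$. By induction,

$$-(4j-3)\beta\le z_{j-1}-D_jh_j\le h_j+(4j-3)\beta. \tag{7}$$

The lower bound comes from the success of comparison $D_j$, or from the bound on $z_{j-1}$ if $D_j=0$. The upper bound comes from the failure of comparison $D_j+1$, or from the bound on $z_{j-1}$ if $D_j=q-1$. This gives the bounds on $z_j$. Summation yields $|z_0-\sum_jD_jh_j|\le|z_n|+4n\beta\le h_n+9n\beta$. ∎

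All race neurons below have a common tolerance $\xi\le\xi_0$ with $9n\xi\le\min(h_n,\tau/2)$.

**The switch.** This module delays a spike by a variable multiple of a step $h$. It receives a neuron $u$ and *control* neurons $c_1,\dots,c_{q-1}$. It consists of race neurons $v_0,\dots,v_{q-1}$ and $u'$. Neuron $v_i$ is excited by $u$ with delay $ih+2\xi$. For $i<q-1$ it is inhibited by $c_{i+1}$ with delay $0$. Neuron $u'$ is excited by all $v_i$ with delay $0$.

Suppose that $c_1,\dots,c_D$ fire by time $t_u+\xi$, that the other controls are silent, and that $t_u+Dh+4\xi\le\Delta$. By Lemma 2, the neurons $v_i$ with $i<D$ are silent, $v_D$ fires, and no $v_i$ fires before $t_u+Dh$. Therefore

$$t_u+Dh\le t_{u'}\le t_u+Dh+4\xi. \tag{8}$$

**The inputs.** Consider an input neuron $u_0$, which fires at time $\gamma-x$. We pass its spike through $n$ switches with steps $h_1,\dots,h_n$ and outputs $u_1,\dots,u_n$. Write $t_{u_j}=\gamma-z_j$, so that $z_0=x$. The $i$-th control of switch $j$ is a race neuron. It is excited by $u_{j-1}$ with delay $0$ and inhibited by the clock with delay $\gamma-ih_j$.

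By Lemma 2, these controls perform the comparisons of Lemma 6 with $\beta=\xi$, and those that fire do so by time $t_{u_{j-1}}+\xi$. Inductively, (7) gives $t_{u_{j-1}}+D_jh_j+4\xi\le\gamma+5n\xi<\Delta$. Thus (8) applies and supplies the remaining hypothesis of Lemma 6. The number $\hat x=\sum_jD_jh_j$ therefore lies in $[0,\gamma]$ and satisfies $|x-\hat x|\le2h_n$.

For each control $c$ we add a race neuron $\bar c$. It is excited by the clock with delay $T_{\bar c}\in J$ and inhibited by $c$ with delay $0$. A control that fires does so by time $\gamma+5n\xi\le T_{\bar c}-\xi$. Hence $\bar c$ is silent if $c$ fires, and otherwise it fires within $\xi$ of $T_{\bar c}$. The neurons $\bar c$ are the sources of our circuit. The number $\hat x$ is an affine function of their values, and one rectifier computes it.

**The gates.** Each gate of $N$ is replaced by two rectifiers in series, according to

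$$\gamma-\pi_\gamma(s)=\max\big(0,\gamma-\max(0,s)\big).$$

Its successors undo the complementation through their biases and the signs of their weights.

**The outputs.** Consider one component of $F$, which we again denote by $F$. Let $z_0$ now be the value of the second rectifier of the corresponding output gate. Rectifiers are Lipschitz, so there is a constant $C\ge1$, depending only on $N$, such that $|z_0-(\gamma-F(\hat x))|\le C\zeta$ in every $\zeta$-evaluation. Here $\hat x$ is the vector of rounded inputs. Choose $\zeta$ so that $\beta=C\zeta$ satisfies $9n\beta\le h_n$.

We extend the circuit by $n$ stages. Stage $j$ has $q-1$ tests with weighted sums $z_{j-1}-ih_j$. It also has a rectifier $z_j$ with weighted sum $z_{j-1}-D_jh_j$, where $D_j$ is the sum of the values of these tests. This weighted sum is at least $-\zeta$: for $D_j\ge1$ by the tests, and for $D_j=0$ because $z_{j-1}$ is the value of a rectifier. So $z_j$ differs from it by at most $2\zeta$, and Lemma 6 applies. We implement the whole circuit by Lemma 5. This fixes $\xi_0$, after which $\xi$ is chosen.

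Finally, let the clock excite a race neuron with delay $\gamma+\tau$. Pass its spike through $n$ switches with steps $h_j$, controlled by the tests of stage $j$. These tests fire in $J$ or not at all. Since $\sum_jD_jh_j\le\gamma-h_n$, condition (2) allows us to use (8) at every switch. The last neuron fires at a time

$$\gamma+\tau+\sum_jD_jh_j+\omega\qquad\text{with }0\le\omega\le(4n+1)\xi\le h_n .$$

With $T_{out}=2\gamma+\tau$, this spike represents $y=\gamma-\sum_jD_jh_j-\omega$. We obtain

$$|y-F(x)|\le h_n+2h_n+\beta+2\Lambda h_n\le6\Lambda\gamma q^{-n}.$$

Each gate of $N$ has cost two neurons, one synapse between them and four clock synapses. Each edge has cost one synapse. Each input and output has cost $O(qn)$ neurons and synapses, in $O(n)$ levels. The graph and the signs of its synapses were chosen without reference to the shapes. After inserting relays for the clock and applying Lemma 1, we arrive at our main result.

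**Theorem 1.** *Let $N$ be a feedforward net of $\pi_\gamma$-gates, and let $q\ge2$, $n\ge1$ satisfy $q^n\ge6\Lambda\gamma/\varepsilon$. There is an acyclic graph of excitatory and inhibitory synapses, depending only on $N$, $q$ and $n$, with*

$$2G+O((m+k)qn)\ \text{ neurons},\qquad W+5G+O((m+k)qn)\ \text{ synapses}$$

*and depth $2L+O(n)$, that has the following property. Let shapes that are absolutely continuous on $[0,\Delta]$ be assigned to its synapses in any way. Let the noise satisfy* (N)*, let $\delta>0$, and let $\tau>0$ satisfy* (2)*. Then the weights, delays and thresholds can be chosen so that the network simulates $N$ within $(\varepsilon,\delta)$ in computation time $\gamma+\tau$.*

*The implied constants are absolute. For $q=2$ and minimal $n$, the additive terms in the size are $O((m+k)\log(\Lambda\gamma/\varepsilon))$.*

**Remarks:**

1. Absolute continuity was used only to find rising points near $0$. The same proof simulates ReLU nets with inputs and outputs in $[0,\gamma]$, with one neuron per gate.

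2. The term $\gamma$ in the computation time cannot be lowered, even without noise. Consider the gate $\pi_\gamma(\gamma-\Lambda x)$ and let $\varepsilon<\gamma/2$. For $x=0$ the output spike must occur by time $T_{out}-\gamma+\varepsilon$, and for $x=\gamma/\Lambda$ it must not. The two inputs are indistinguishable before time $T_{in}-\gamma/\Lambda$. Hence $T_{out}-T_{in}\ge\gamma-\varepsilon-\gamma/\Lambda$.

3. Suppose that every delay must be at least $d>0$. Let $\ell(v)$ be the length of a longest path ending in $v$, except that all outputs receive the largest level. Add $(\ell(v)-\ell(u))d$ to the delay of each synapse $\langle u,v\rangle$. This shifts the drive of $v$ by $\ell(v)d$, and Lemma 1 applies to the correspondingly longer intervals. The computation time becomes $\gamma+\tau+(2L+O(n))d$. For fixed $n$ it depends only on $L$, as in Maass's theorem, and the cost per input and output is $O((\Lambda\gamma/\varepsilon)^{1/n})$.

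4. For shapes that increase strictly on $[0,\Delta]$, tuned delays can be traded for relays. A neuron with drive $f(t-t_u)-f(d)$ reproduces a delay $d\in(0,\Delta)$ to any desired accuracy in regular runs.

5. The time scales $\eta_v$ shrink along every path of the circuit, and the weights grow accordingly. Theorem 1, like the theorem it extends, asserts no bound on the weights. The parameters also depend on the shapes, which must therefore be known.

## 3 Universal Approximation Properties for Arbitrary Continuous Shapes

A continuous shape need not have any rising point. It may be nowhere differentiable, or a Cantor staircase. Then (3) is not available. Two neurons per gate still suffice, if each neuron distorts its firing time so as to cancel the distortion caused by its own PSP. The same device produces any sigmoidal activation function. It is related to the shaped reference ramps of pulse-width circuits (Murray and Tarassenko, 1994).

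We assume that synapses with the same presynaptic neuron and the same sign have the same shape. Let $N$ consist of $\sigma$-gates, where $\sigma$ is nondecreasing, has Lipschitz constant $\kappa$, and has limits $0$ and $\gamma$ at $-\infty$ and $+\infty$. Put

$$\rho=\kappa\max_v\sum_{e=\langle u,v\rangle}|r_e|,\qquad\Gamma=1+\rho+\dots+\rho^L,\qquad K=\lceil7\Gamma\gamma/\varepsilon\rceil .$$

Each gate is represented by two neurons, both of which receive all inputs of the gate. One serves the outgoing edges of positive weight, and the other those of negative weight. Thus each such neuron $v$ has a single outgoing shape $f$. As before, we assign times $T_v\in J$ and treat the neurons in topological order.

Suppose that the function $S$ of $v$ is fixed, and let $\eta$ be given by Lemma 4. Put $a=f(\eta/2)>0$. For $j=1,\dots,K-1$, let $p_j$ be the first time at which $f$ reaches $aj/K$, and choose $s_j$ with $\sigma(s_j)=\gamma j/K$. We have $0<p_1<\dots<p_{K-1}<\eta/2$. Apply Lemma 4 to these $s_j$ and to short disjoint intervals $I_j$ around the points $T_v-p_j$. Put $y_v=\gamma j/K$ if $v$ fires in $I_j$, and $y_v=0$ if $v$ is silent.

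Intervals with larger $j$ come first. A spike in $I_j$ therefore implies $S(T_v)\ge s_j-\zeta$ and, if $j<K-1$, also $S(T_v)<s_{j+1}+\zeta$. Silence implies $S(T_v)<s_1+\zeta$. In every case

$$|y_v-\sigma(S(T_v))|\le\gamma/K+\kappa\zeta. \tag{9}$$

An edge of weight $r$ from $v$ to $v'$ becomes a synapse with weight $r\gamma/a$ and delay $T_{v'}-T_v$. At time $T_{v'}$ it contributes $r\gamma f(T_v-t_v)/a$. By continuity of $f$, this is as close to $ry_v$ as we wish if the intervals $I_j$ are short.

For the inputs we use the construction of section 2 with $q=K$ and $n=1$. The rectifier for $\hat x$ is replaced by two neurons of the kind just described, with activation function $\pi_\gamma$. The edges from the sources are treated as in Lemma 5, where any $p_e\in(0,T_v-T_u)$ will do. If all tolerances are small, (9) shows that the inputs are represented within $4\gamma/K$. It also shows that an error bound $E$ for the earlier layers gives the bound $\rho E+2\gamma/K$ for the next layer. Hence the output gates are represented within $4\Gamma\gamma/K$.

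For an output gate with value $y$, we use $K-1$ tests to compare $\gamma-y$ with the numbers $i\gamma/K$. These tests need only Lemma 4. They control a single switch, which produces the output spike as in section 2. By Lemma 6 and (8), this adds an error of at most $3\gamma/K$. The total error is at most $7\Gamma\gamma/K\le\varepsilon$. Every neuron has at most $2K$ clock synapses, so $2K$ shared relays suffice. Lemma 1 completes the proof of the following result.

**Theorem 2.** *Let $N$ be a net of $\sigma$-gates, with $\sigma$ and $K$ as above. Assume* (N) *and* (2)*. Let the shapes be arbitrary, subject to being determined by the presynaptic neuron and the sign. Then for every $\delta>0$, the net $N$ can be simulated within $(\varepsilon,\delta)$ in computation time $\gamma+\tau$ by a network with $2G+O((m+k)K)$ neurons, $2W+O((G+m+k)K)$ synapses and depth $L+O(1)$.*

For a continuous $\sigma$ that is not a polynomial, the linear combinations of the functions $\sigma(r\cdot x+r_0)$ are dense in the continuous functions on any compact subset of $\mathbf R^m$ (Leshno et al., 1993). We apply this to $\pi_\gamma$. Clipping to $[0,\gamma]$ does not increase the error, so every continuous $F:[0,\gamma]^m\to[0,\gamma]^k$ is a uniform limit of two-layer nets of $\pi_\gamma$-gates. Under the assumptions of Theorem 2, noisy spiking networks of a fixed depth are therefore universal approximators in temporal coding, with computation time $\gamma+\tau$.

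## 4 Consequences of the Shape for Network Size

We now show that the additive term in Theorem 1 cannot be improved in general. Call a shape *single-exponential* if, for some $c\ne0$, the half-line $(0,\infty)$ splits into $P$ intervals on each of which $f(t)=A+Be^{-ct}$, with $A$ and $B$ depending on the interval. Examples are $1-e^{-t}$ and the response of a leaky membrane to a rectangular current pulse.

The exponential change of variables below is due to (Mostafa, 2018). The counting of affine pieces follows (Dold and Petersen, 2025) and (Dold et al., 2026). For one input, the shape $1-e^{-t}$ and no delays, bounds of the kind that we prove follow from their work. The new ingredient is a volume estimate, which makes the costs of $m$ inputs add up.

Let $N_m$ consist of $m$ separate gates that compute $x_i/2$. Consider a noise-free network that simulates $N_m$ within $\varepsilon$, with $S$ synapses that all have the same single-exponential shape. We allow any $T_{out}$ and any number of auxiliary input neurons that fire once at fixed times. Constants $C$ below depend only on $f$ and $\gamma$.

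Take the $P$ intervals to be open on the left and closed on the right, and add $[-\infty,0]$ as a further interval. The *pattern* of a run records, for each synapse $e=\langle u,v\rangle$, either that $v$ is silent or which interval contains $t_v-t_u-d_e$. There are at most $(P+2)^S$ patterns. Put $Z_u=e^{ct_u}$ for each neuron $u$ that fires. On a left neighbourhood of $t_v$ we have

$$U_v(t)=A_v+e^{-ct}\sum_{e=\langle u,v\rangle}B_eZ_u ,$$

where the sum runs over the PSPs that have begun, and the coefficients depend only on the pattern. This expression vanishes at $t_v$ and is negative just before. Hence $A_v\ne0$ and $Z_v=-\sum_eB_eZ_u/A_v$.

By induction, for a fixed pattern each $Z_v$ is an affine function of the vector $Z=(Z_1,\dots,Z_m)$, where $Z_i=e^{c(\gamma-x_i)}$. This vector ranges over $I^m$, where $I$ is the interval between $1$ and $e^{c\gamma}$. In the same coordinates, the correct $i$-th output is $e^{c(T_{out}-\gamma/2)}\sqrt{Z_i}$. So the inputs with a given pattern lie in a set

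$$X=\{Z\in I^m:\|\Phi(Z)\|_\infty\le C\varepsilon\},\qquad\Phi_i(Z)=\sqrt{Z_i}-a_i(Z),$$

with affine functions $a_i$. We claim that, whatever these functions are,

$$\operatorname{vol}(X)\le(C\varepsilon)^{m/3}. \tag{10}$$

Let $Q$ be the Jacobian determinant of $\Phi$. In the variables $\sqrt{Z_i}$, an equation $\Phi(Z)=b$ is a system of $m$ equations of degree at most two. By Bézout's theorem it has at most $2^m$ solutions with $Q\ne0$. The area formula therefore gives

$$\int_X|Q|\,dZ\le(C\varepsilon)^m.$$

On the other hand, $Q=\det(\operatorname{diag}(y)-A)$, where $y_i=1/(2\sqrt{Z_i})$ and $A$ is a constant matrix. Thus $Q$ is affine in $y_m$, and the coefficient of $y_m$ is the determinant of the same form in $y_1,\dots,y_{m-1}$. Over a fixed bounded interval we have $\int|\alpha y+\beta|^{-1/2}dy\le C|\alpha|^{-1/2}$, uniformly in $\beta$. The change of variables from $Z$ to $y$ costs a factor of at most $C^m$. Integrating over $y_m,\dots,y_1$ in turn, we get

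$$\int_{I^m}|Q|^{-1/2}\,dZ\le C^m.$$

Now (10) follows from Hölder's inequality:

$$\operatorname{vol}(X)\le\Big(\int_X|Q|\Big)^{1/3}\Big(\int_X|Q|^{-1/2}\Big)^{2/3}.$$

The sets $X$ cover $I^m$, and so $(P+2)^S(C\varepsilon)^{m/3}\ge|I|^m$.

For $m=1$ we can also take the depth $H$ into account. Ignore all spikes after the deadline $T_{out}+\varepsilon$. Consider a subinterval of $I$ on which each predecessor $u$ of a neuron $v$ is either always silent or has an affine $Z_u$. If $v$ has $s$ synapses, its drive has at most $sP$ breakpoints, to which we add the deadline. For each breakpoint $b$, the number $e^{cb}$ is affine in $Z$. So $O(s^2)$ cuts of the subinterval fix the order of the breakpoints, where cut points count as separate pieces. On each piece the numbers $e^{cb}U_v(b)$ are affine in $Z$, and $O(s)$ further cuts fix their signs. Since $U_v$ is monotone between breakpoints, these signs determine whether $v$ fires, and between which breakpoints. Thus $O(s^3)$ cuts make $v$ silent or $Z_v$ affine on every piece.

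Let $S_\ell$ synapses enter the neurons of level $\ell$. The final number of pieces is at most $\prod_{\ell=1}^H(CS_\ell)^3\le(CS/H)^{3H}$. By (10), each piece has length at most $(C\varepsilon)^{1/3}$. Solving both counts for $S$ gives the following bounds.

**Theorem 3.** *Let $f$ be single-exponential. There are constants $c_1,c_2,c_3>0$, depending only on $f$ and $\gamma$, such that every feedforward single-spike network with shape $f$ that simulates $N_m$ within $\varepsilon$ without noise has at least*

$$c_1\,m\log(c_2/\varepsilon)$$

*synapses. For $m=1$ and depth $H$, it has at least $c_3H\varepsilon^{-1/(9H)}$ synapses.*

Noise-free neurons satisfy (N). Hence the bound $O(m\log(1/\varepsilon))$ that Theorem 1 gives for $N_m$ is optimal up to a constant factor as $\varepsilon\to0$, uniformly in $m$. A power of $1/\varepsilon$, as in Remark 3, is unavoidable at bounded depth.

Finally we show that, among analytic shapes, only the single-exponential ones incur this cost. Let all synapses have the same shape $f$, whose restriction to $[0,\infty)$ is real analytic, also at $0$. Then $f'>0$ on some interval $(0,\kappa)$ with $\kappa<\Delta$, and all points of this interval are rising points. If $f''/f'$ is constant there, then $f(t)=At$ or $f(t)=A(1-e^{-ct})$ for all $t\ge0$. We exclude the second case.

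We modify the construction of section 2 with $q=2$. Write $h=h_n=\gamma2^{-n}$, and let $n$ exceed a suitable constant. Constants may now depend on $f,\gamma,\tau,\Delta$. The symbol $o(1)$ denotes an error that can be made arbitrarily small through the tolerances, for fixed $n$ and $N$. The plan is to convert the remainder $z_n$ as well, instead of discarding it.

*Polynomials.* Suppose that $f$ is not linear. By analyticity, every interval $(0,\kappa')\subset(0,\kappa)$ contains points $p,p'$ with different values of $f''/f'$. For bounded $y$,

$$\frac{f(p+\eta y)-f(p)}{f'(p)}-\frac{f(p'+\eta y)-f(p')}{f'(p')}=b\eta^2y^2+O(\eta^3)\qquad(\eta\to0)$$

with $b\ne0$. So two synapses from a rectifier $u$, with delays $T_v-T_u-p$ and $T_v-T_u-p'$, can add any multiple of $y_u^2$ to $S(T_v)$, up to an error that vanishes with $\eta_u$. (Obtaining powers from differences is a standard device; see Leshno et al., 1993.) The proof of Lemma 5 applies unchanged to circuits with such edges.

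A rectifier can store a bounded signed number after a constant has been added, and products reduce to squares. By Horner's rule, a polynomial of degree $n$ can therefore be evaluated on a bounded set within $o(1)$, by $O(n)$ neurons and synapses including relays. If $f$ is linear, the two polynomials used below are linear and no squares are needed.

*Inputs.* Fix $p\in(0,\min(\kappa,\tau/8))$, independently of $n$. The last neuron $u_n$ of an input chain fires at time $\gamma-z_n$, where $|z_n|\le2h$ and $x=\hat x+z_n+o(1)$. A synapse from $u_n$ to a gate $v$, with weight $1$ and delay $T_v-\gamma-p$, adds exactly $f(p+z_n)$ to $S(T_v)$. So this number is available to the circuit.

The function $z\mapsto f(p+z)$ has an analytic inverse near $z=0$. By Cauchy's estimates, the Taylor polynomial of degree $n$ of this inverse recovers $z_n$ within $(Ch)^n$. We add the result to $\hat x$ and clip it to $[0,\gamma]$. This yields $x$ within $(Ch)^n+o(1)$.

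*Outputs.* At an output we have $z_0=\sum_jD_jh_j+z_n+o(1)$ and $-\zeta\le z_n\le2h$. The function

$$\psi(z)=\frac{f(p+z)-f(p)}{f'(p+z)}$$

is analytic near $0$, with $\psi(0)=0$ and $\psi'(0)=1$. Fix $a\in(0,\min(p,\kappa-p))$ such that $\psi'\ge1/2$ on $[-a,a]$. Using the Taylor polynomial of degree $n$ of $\psi$, we obtain a rectifier $u$ whose value $y$ is within $(Ch)^n+o(1)$ of $\psi(z_n)$. In particular $y=O(h)$.

We replace the first neuron of the output chain by a neuron $v$ with drive

$$U_v(t)=f(s)-f(p)-\frac{f(s+\eta_uy)-f(s)}{\eta_u},\qquad s=t-(\gamma+\tau-p).$$

This requires one excitatory clock synapse, and one inhibitory synapse from $u$ with delay $\gamma+\tau-p-T_u>0$. Since $f$ is Lipschitz on bounded sets, the last term is $O(h)$. So for $s\le p-a$ the drive stays below a negative constant. For $|s-p|\le a$ it equals $f'(s)(\psi(s-p)-y)+O(\eta_u)$. Hence in regular runs $v$ fires at time $\gamma+\tau+\psi^{-1}(y)+o(1)$. This is within $2(Ch)^n+o(1)$ of $\gamma+\tau+z_n$.

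This spike comes after $J$, and by (2) the chain of switches ends before time $\Delta$ when $n$ is large. The switches add $\sum_jD_jh_j+o(1)$ as before. The total error is therefore at most

$$(\Lambda+2)(Ch)^n+o(1)\le3\Lambda\,2^{-n^2/2}+o(1),$$

and the cost per input and output is still $O(n)$. Together with Theorems 1 and 3, this proves the following dichotomy.

**Theorem 4.** *Assume* (2)*, and let all synapses have the same shape $f$, real analytic on $[0,\infty)$.*

*(a) If $f(t)=A(1-e^{-ct})$ for $t\ge0$, then the least number of synapses of a noise-free feedforward single-spike network that simulates $N_m$ within $\varepsilon$ is $\Theta(m\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*(b) Otherwise, for all noise satisfying* (N) *and all $\delta>0$, every net of $\pi_\gamma$-gates can be simulated within $(\varepsilon,\delta)$ in computation time $\gamma+\tau$ with at most $2G+E$ neurons and $W+5G+E$ synapses, where*

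$$E=O\Big((m+k)\sqrt{\log(\Lambda\gamma/\varepsilon)}\Big).$$

*The constants depend only on $f,\gamma,\tau,\Delta$.*

## 5 Conclusions

When weights and delays can be tuned freely, noisy spiking neurons do not need linear PSPs in order to simulate sigmoidal nets efficiently. For all absolutely continuous shapes, the number of neurons and synapses per gate and edge is independent of the precision. The curvature of the PSP has to be paid for only where numbers enter and leave the network. In the worst case this price is logarithmic in the precision, and among analytic shapes the worst case is attained only by the single exponential.

We leave three questions open. The first is whether a bounded number of clock synapses per gate suffices for continuous shapes without rising points. The second is whether the square root in Theorem 4(b) is optimal for some shape. The third is which size bounds remain possible for general shapes when the weights are bounded.
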